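# Minimax Estimation of an Analytic Density under Censorship with Unknown Analytic Dependence

Claude

*Autonomous unpublished manuscript*

A lifetime density is to be estimated, in the uniform norm on a bounded period, from right censored data in which the censoring time may depend on the lifetime. There are no covariates and no parametric assumptions. The hazard rate given the rank of the censoring time is assumed to be analytic, with a known bound, in a known complex domain. For a Hölder continuous censoring distribution function $G$ that stays below one on the period, we prove that the joint law can be estimated at a polynomial rate if and only if the graph of $G$ is not pluripolar in $\mathbb C^2$. When $G$ is infinitely differentiable and its graph is not pluripolar, we find the exact exponent of the minimax risk for the density and attain it with an estimator that does not use $G$. The dividing line is Gevrey order 2: if the censoring density is a Gaussian Fourier series with standard deviations $\exp(-l^{1/s})$, then almost surely the lifetime density admits a polynomial rate for $s>2$ and admits none for $1\le s<2$.

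*Keywords:* analytic density, dependent censoring, Gevrey class, minimax risk, pluriharmonic measure, pluripolar set.

## 1 Introduction

Let $X\ge0$ be a lifetime with density $f$, and let $Y$ be a censoring time with distribution function $G$. A study that ends at time 1 records $n$ independent copies of
$$Z=\min(X,Y,1),\qquad \Delta=I\{X\le \min(Y,1)\}.$$
The aim is to estimate $f$. We do not assume that $X$ and $Y$ are independent.

For independent $X$ and $Y$ on the whole line, Belitser (1998), extending Golubev and Levit (1996), found the local minimax quadratic risk at a point $x$ for densities analytic in a strip of half-width $\delta$. Under a tail condition it is asymptotic to
$$\frac{f(x)}{2\pi\delta(1-G(x))}\,\frac{\log n}{n}.$$
The smoothness of $G$ plays no part in this formula. We ask how much of the almost parametric rate remains when analyticity is kept and independence is given up.

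Without any restriction on the dependence, $f$ is not identified (Tsiatis (1975)). The usual remedies are:

- a known copula (Zheng and Klein (1995), Rivest and Wells (2001));
- a parametric copula with known or parametric margins (Schwarz, Jongbloed and Van Keilegom (2013), Czado and Van Keilegom (2023)), or with one parametric margin (Lo and Wilke (2022), Wang (2023));
- covariates (Heckman and Honoré (1989), Abbring and van den Berg (2003)). Tedesco (2026) treats an unknown Archimedean copula with nonparametric margins by means of one excluded covariate.

We use none of these. Instead we extend the assumption of analyticity from the lifetime to its dependence on the censoring.

The following heuristic argument shows what to expect. Write $Y=G^{-1}(V)$ with $V$ uniform on $(0,1)$, and suppose that $S(t,v)=\mathbf P\{X>t,V>v\}$ is analytic. The data reveal $S$ and $\partial_tS$ along the curve $v=G(t)$, while $f$ is the value of $-\partial_tS$ on the line $v=0$. So we have to continue an analytic function from a curve, which is itself unknown.

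In one complex variable, continuation from an arc turns an error $\varepsilon$ into $\varepsilon^\omega$, where $\omega>0$ is a harmonic measure. See Trefethen (2020) and Grabovsky and Hovsepyan (2019), and Ibragimov (2006) for analytic densities observed on an interval. In two variables a curve may be pluripolar, and then the corresponding exponent vanishes almost everywhere. Diederich and Fornæss (1982) constructed an infinitely smooth curve in $\mathbb C^2$ that is not pluripolar. Coman, Levenberg and Poletsky (2005) showed that quasianalytic curves, and curves of Gevrey order less than 2, are pluripolar.

In this paper we show that, for Hölder continuous $G$, this distinction decides whether the joint law can be estimated at a polynomial rate. For infinitely smooth $G$ with non-pluripolar graph we determine the exponent for the density. We then prove that non-pluripolar graphs are typical in every Gevrey class of order greater than 2, in the sense that a Gaussian perturbation produces one almost surely. Thus the order 2 of Coman, Levenberg and Poletsky cannot be raised, a fact that we have not found in the literature. Its proof combines the Bergman kernel approximation of Demailly (1992), which goes back in spirit to Bombieri (1970), with a Vapnik–Chervonenkis bound.

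## 2 Definitions and main results

Only the restriction of $G$ to $[0,1]$ matters. We call $G$ *admissible* if it is continuous and nondecreasing there, $G(0)=0$ and $G(1)<1$. Its graph is
$$\Gamma=\{(t,G(t)):0\le t\le1\}\subset\mathbb R^2\subset\mathbb C^2 .$$
Let $\lambda(t,v)$ be the hazard rate of $X$ at time $t\in[0,1]$ given $V=v$.

**Definition.** For given $\delta,L>0$, let $U=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<\delta\}$ and $D=U\times U$. The class $\mathcal L=\mathcal L_\delta(L)$ consists of the functions $\lambda$ that are holomorphic in $D$, bounded there in modulus by $L$, and nonnegative on $[0,1]^2$.

**Remark 1.** Independent censoring corresponds to functions $\lambda$ that do not depend on $v$. Suppose that the distribution function $F$ of $X$ is analytic on $[0,1]$ with $F(1)<1$, and that the copula has a positive analytic density $c$ on the closed unit square, as the Frank copulas do. Then
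$$\lambda(t,v)=f(t)\,c(F(t),v)\Big/\int_{F(t)}^1c(w,v)\,dw$$
belongs to $\mathcal L_\delta(L)$ for suitable $\delta$ and $L$.

For $\lambda\in\mathcal L$ put
$$S(t,v)=\int_v^1\exp\Big\{-\int_0^t\lambda(a,w)\,da\Big\}dw,\qquad f(t,v)=-\partial_tS(t,v). \tag{1}$$
The density of $X$ is $f(t)=f(t,0)$, and $f(t,v)$ describes the joint law of $X$ and $V$.

For $0<x\le1$ and $0\le y<1$, let $R=(0,x]\times[0,y]$ and define the *minimax risk*
$$r_n(x,y)=\inf_{\hat f_n}\ \sup_{\lambda\in\mathcal L}\ \mathbf E_{\lambda,G}\sup_{R}|\hat f_n-f|^2 . \tag{2}$$
The case $y=0$ is estimation of the lifetime density on $(0,x]$. The case $y>0$ is estimation of the joint law. The estimators in (2) may use $G$, although ours will not.

We abbreviate "plurisubharmonic" to psh and exclude the function identically equal to $-\infty$. A set is *pluripolar* if some psh function on $\mathbb C^2$ equals $-\infty$ on it.

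**Definition.** A *competitor* is a psh function $u\le0$ on $D$ with $u\le-1$ on $\Gamma$. The *pluriharmonic measure* of $\Gamma$ is
$$\omega(z)=\inf\{-u(z):u\text{ is a competitor}\}\in[0,1].$$
We put $\kappa(x,y)=\inf_R\omega$.

Thus $-\omega$ is the relative extremal function of $\Gamma$ (Klimek (1991)), taken without upper regularization.

We now define the estimator. For $0\le t<1$,
$$\bar H(t)=\mathbf P\{Z>t\}=S(t,G(t)),\qquad H_1(t)=\mathbf P\{Z\le t,\Delta=1\}=\int_0^tf(a,G(a))\,da. \tag{3}$$
Measure the distance between two pairs $(\bar H,H_1)$ by the sum of the two uniform distances. Fix a sequence of models $(\lambda_j,G_j)$, with $\lambda_j\in\mathcal L$ and $G_j$ admissible, whose pairs (3) are dense among all such pairs. Take the first $j$ whose distance from the empirical pair is within $1/n$ of the infimum, and let $\tilde f_n$ be given by (1) with $\lambda=\lambda_j$. This minimum distance estimator uses only $\delta$ and $L$.

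The first theorem bounds its risk. Here $C^\beta$ denotes the Hölder space on $[0,1]$.

**Theorem 1.** *Let $G\in C^\beta$, $\beta>0$, be admissible, and let $\Gamma$ not be pluripolar. Then $\kappa(x,y)>0$, and for every $\gamma<\kappa(x,y)\,\beta/(\beta+1)$,*
$$\sup_{\lambda\in\mathcal L}\mathbf E_{\lambda,G}\sup_R|\tilde f_n-f|^2=O(n^{-\gamma}).$$

The lower bound needs no smoothness and already holds at a single point.

**Theorem 2.** *Let $G$ be admissible and $z\in(0,1]\times[0,1)$. For every $\gamma>\omega(z)$ and all large $n$,*
$$\inf_{\hat f_n}\sup_{\lambda\in\mathcal L}\mathbf E_{\lambda,G}\big(\hat f_n-f(z)\big)^2\ge n^{-\gamma}.$$
*Hence $r_n(x,y)\ge n^{-\kappa(x,y)+o(1)}$. If $\Gamma$ is pluripolar and $y>0$, then $\kappa(x,y)=0$.*

Since the risk is bounded, the two theorems give the following.

**Corollary 1.** *Let $G$ be admissible.*

*(i) Suppose that $G$ is Hölder continuous and $y>0$. Then $r_n(x,y)=O(n^{-\gamma})$ for some $\gamma>0$ if and only if $\Gamma$ is not pluripolar.*

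*(ii) Suppose that $G\in C^\infty$, and that either $y>0$ or $\Gamma$ is not pluripolar. Then*
$$r_n(x,y)=n^{-\kappa(x,y)+o(1)},$$
*and $\tilde f_n$ attains this exponent.*

It remains to find out which graphs are pluripolar. Let $g_0$ be continuous, let $\xi_l,\xi_l'$ be independent standard normal variables, and let $0\le\sigma_l=O(1/l)$. Put
$$g(t)=g_0(t)+\sum_{l\ge0}\sigma_l(\xi_l\cos2\pi lt+\xi_l'\sin2\pi lt),\qquad G(t)=\int_0^tg(a)\,da. \tag{4}$$
The series converges uniformly with probability one. If $g_0>0$ and $\int_0^1g_0<1$, then $G$ is admissible with positive probability. The randomness in (4) only serves to select $G$, which is then held fixed in (2).

**Theorem 3.** *Suppose that $\sigma_l\ge c\exp(-l^{1/s})$ for all $l\ge0$, with some $c>0$ and $s>2$. Then almost surely the graph of the function $G$ in (4) is not pluripolar. Moreover, almost surely on the event that $G$ is admissible, the exponent $\kappa(1,0)$ computed for $\eta G$ tends to 1 as $\eta\downarrow0$.*

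Recall that $G$ is of *Gevrey order* $s\ge1$ if $\max_{[0,1]}|G^{(j)}|\le A^{j+1}(j!)^s$ for some $A$ and all $j\ge0$.

**Theorem 4.** *Let $G$ be admissible and of Gevrey order $s<2$. For $y>0$ there is a constant $C$ such that, for all large $n$,*
$$r_n(x,y)\ge\exp\{-C(\log n)^{s/2}\}.$$
*Furthermore, for almost every real $c$ for which $G(t)+ct$ is admissible, this function has $\kappa(x,0)=0$ for all $x\in(0,1]$.*

**Corollary 2.** *In (4), let $g_0$ be a constant in $(0,1)$ and let $\sigma_l=\exp(-l^{1/s})$, where $s\ge1$ and $s\ne2$. Almost surely on the event that $G$ is admissible, the minimax risk for the lifetime density satisfies*
$$\lim_{n\to\infty}\frac{-\log r_n(x,0)}{\log n}=\kappa(x,0),\qquad 0<x\le1.$$
*The limit lies in $(0,1)$ if $s>2$ and equals $0$ if $s<2$.*

**Remark 2.** Belitser's rate has exponent 1. Here $\omega(x,0)<1$ whenever $G(x)>0$, so unknown dependence costs a power of $n$. Indeed, let $b>0$ be the distance from $(x,0)$ to $\Gamma$. Then
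$$-1+\varepsilon\big(b^2-\operatorname{Re}\{(t-x)^2+v^2\}\big)$$
is a competitor for small $\varepsilon>0$. For the distributions of Corollary 2 with $s>2$, Theorem 3 shows that the power lost tends to zero as the censoring is scaled down.

**Remark 3.** We obtain exponents, not constants, and the bounds are not uniform in $G$. For the single value $f(x)$, with smooth unknown $G$ and non-pluripolar graph, the results only place the exponent between $\kappa(x,0)$ and $\omega(x,0)$. The case $s=2$ and the exact order of the risk for $s<2$ remain open.

Below, $C$ and $c$ denote positive constants that may change from line to line.

## 3 Preliminaries: plurisubharmonic functions

We use three known results.

**(A)** Suppose that a set is locally contained in the $-\infty$ sets of psh functions. Then it is contained in $\{u=-\infty\}$ for a psh function $u$ on $\mathbb C^2$ with $u(z)\le\log(1+|z|)$. This is due to Josefson and Siciak; see Klimek (1991, Chapters 4 and 5).

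**(B)** A uniformly bounded sequence of psh functions has a subsequence $w_j$ that converges in $L^1_{\rm loc}$ to a psh function $w$. For every compact set $A$ one has $\limsup_j\max_Aw_j\le\max_Aw$ (Hörmander (1994, Section 3.2)). Also $\limsup_jw_j=w$ outside a pluripolar set (Bedford and Taylor (1982)).

**(C)** Let $\psi$ be psh on $\mathbb C^d$, and let $h$ be holomorphic on the hyperplane $\{z_d=a\}$, with the right-hand side below finite. Then $h$ has an entire extension with
$$\int_{\mathbb C^d}|h|^2e^{-\psi}(1+|z_d-a|^2)^{-2}\le C\int_{\{z_d=a\}}|h|^2e^{-\psi},$$
where $C$ does not depend on $\psi$, $h$ or $a$ (Ohsawa and Takegoshi (1987)). For $d=1$ the last integral is the value at $a$.

For a psh function $\varphi$ on $\mathbb C^2$, let $M_\varphi(z,r)$ be its maximum on the closed bidisc with centre $z$ and radii $r$. For entire $h$ put
$$\|h\|_\varphi^2=\int_{\mathbb C^2}|h|^2e^{-2\varphi}(1+|z|^2)^{-4}.$$

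**Lemma 1.** *For $0<r\le1$ and all $z$,*
$$|h(z)|\le Cr^{-2}(1+|z|)^4e^{M_\varphi(z,r)}\|h\|_\varphi. \tag{5}$$
*For every $z$ in a given bounded set there is an entire $h$ with $h(z)=e^{\varphi(z)}$ and $\|h\|_\varphi\le C$. The constants do not depend on $\varphi$.*

*Proof.* Inequality (5) follows from the mean value inequality for $|h|^2$ on the bidisc.

For the second claim let $z=(a_1,a_2)$. We may assume $\varphi(z)>-\infty$. Apply (C) on the line $\{z_2=a_2\}$ with $\psi=2\varphi$, and then on $\mathbb C^2$ with $\psi=2\varphi+2\log(1+|z_1-a_1|^2)$. The resulting factor $(1+|z_1-a_1|^2)^{-2}(1+|z_2-a_2|^2)^{-2}$ is at least $c(1+|z_1|^2+|z_2|^2)^{-4}$. □

The function
$$\varrho(z)=\delta^{-1}\max_{i=1,2}\operatorname{dist}(z_i,[0,1])-1$$
is convex and therefore psh. It equals $-1$ on $[0,1]^2$, and $D=\{\varrho<0\}$. For $0<\varepsilon<1$ write $D_\varepsilon=\{\varrho<-\varepsilon\}$. The next lemma collects standard properties of $\omega$.

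**Lemma 2.** *(i) If $q$ is holomorphic in $D_\varepsilon$, with $|q|\le1$ there and $|q|\le\eta<1$ on $\Gamma$, then $|q|\le\eta^{\omega-\varepsilon}$ in $D_\varepsilon$.*

*(ii) If $\Gamma$ is not pluripolar, then $\inf_{[0,1]^2}\omega>0$.*

*(iii) If $u$ is psh on $\mathbb C^2$ and $u=-\infty$ on $\Gamma$, then $\omega=0$ at every point of $D$ where $u$ is finite.*

*Proof.* (i) Let $u=\log|q|/\log(1/\eta)$. The function equal to $\max(u-\varepsilon,\varrho)$ in $D_\varepsilon$ and to $\varrho$ elsewhere is a competitor. Hence $u-\varepsilon\le-\omega$.

(ii) Otherwise there are competitors $u_j$ and points $z_j\to z_*$ of the square with $u_j(z_j)\ge-2^{-j}$. By the mean value inequality, the integral of $u_j$ over a fixed ball about $z_*$ is at least $-C2^{-j}$ for large $j$. So $\sum_ju_j$ is psh in $D$. It equals $-\infty$ on $\Gamma$, which is then pluripolar by (A).

(iii) The function $\varepsilon(u-\sup_Du)$ is a competitor for every $\varepsilon>0$. □

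## 4 Auxiliary results

The first lemma says that the real points of a pluripolar set fall infinitely often into very thin sets of low algebraic degree. Fix a bounded open rectangle $\Pi\subset\mathbb R^2$. Let $\mathcal B_k$ be the family of sets
$$B=\{z\in\Pi:Q(z)>0\}$$
such that $Q$ is a real polynomial of degree at most $k^32^k$ and $B$ has area at most $\exp(-2^{k-1})$.

**Lemma 3.** *For every pluripolar set $E$ there are sets $B_k\in\mathcal B_k$ such that each point of $E\cap\Pi$ belongs to infinitely many of them. In particular, $E\cap\mathbb R^2$ has area zero.*

*Proof.* Take $u$ as in (A). For large $k$ put
$$N=k^22^k,\qquad r=r_k=\exp(-2^k),$$
so that $r_{k+1}=r_k^2$. By (5), entire functions with $\|h\|_{Nu}<\infty$ are polynomials of degree at most $N'=N+4$. Let $P_1,\dots,P_J$ be an orthonormal basis of this space. Then $J\le(N'+1)^2$, and
$$K(z)=\sum_j|P_j(z)|^2=\sup\{|h(z)|^2:\|h\|_{Nu}\le1\}.$$
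By Lemma 1, on a fixed bounded neighbourhood of the closure of $\Pi$,
$$c\,e^{2Nu(z)}\le K(z)\le Cr^{-8}e^{2NM_u(z,r^2)}. \tag{6}$$

Let $\bar K(z)$ be the mean of $K$ over the torus with centre $z$ and radii $2r$, and set
$$B_k=\{z\in\Pi:\bar K(z)>e^6K(z)\}.$$
On $\mathbb R^2$ the function $\bar K-e^6K$ is a real polynomial of degree at most $2N'\le k^32^k$.

By Poisson's inequality in each variable, $K\le9\bar K(z)$ on the bidisc of radii $r$ about $z$. So for $z\in\Pi\setminus B_k$, (6) gives
$$M_u(z,r_k)-M_u(z,r_{k+1})\le\frac{4\cdot2^k+C}{N}\le\frac C{k^2}.$$
The numbers $M_u(z,r_k)$ are finite and decrease to $u(z)$. Hence $u(z)>-\infty$ if $z$ belongs to only finitely many $B_k$.

It remains to bound the area of $B_k$. If $z\in B_k$, then for some $P=P_j$ the maximum of $|P|$ on the bidisc of radii $2r$ about $z$ exceeds $e^3|P(z)|$. Put $\rho=2N'r$, and let $\ell(z)$ be the mean of $\log|P|$ over the torus of radii $\rho$ about $z$.

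In one variable, the mean of $\log|\cdot-a|$ over the circle with centre $t$ and radius $\rho$ is $\log\max(|t-a|,\rho)$. We have
$$\log|w-a|\le\log\max(|t-a|,\rho)+1/N'\qquad\text{for }|w-t|\le2r,$$
$$\int_{\mathbb R}\big(\log\max(|t-a|,\rho)-\log|t-a|\big)\,dt\le2\rho .$$
Factor $P$ in each variable in turn and sum over the roots. The first inequality shows that $\log|P|\le\ell(z)+2$ on the bidisc of radii $2r$ about $z$. The second, with Fubini's theorem, shows that the nonnegative function $\ell-\log|P|$ has integral at most $CN'\rho$ over $\Pi$.

At the point $z$ above, this function exceeds 1. By Markov's inequality, the area of $B_k$ is at most $CJN'\rho\le CN^4r\le r^{1/2}$ for large $k$. For the remaining $k$ take $B_k$ empty. □

**Lemma 4.** *Under the condition of Theorem 3 the following holds with probability one: for every pluripolar set $E$, the set $\{t\in[0,1]:(t,G(t))\in E\}$ has Lebesgue measure zero.*

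*Proof.* The property is unaffected by adding a constant to $G$. Integrating (4), we may therefore replace $G$ by
$$\Psi(t)=\Psi_0(t)+\sum_{l\ge0}\tau_l(\eta_l\cos2\pi lt+\eta_l'\sin2\pi lt).$$
Here $\tau_0=1$, $\tau_l=\sigma_l/(2\pi l)$ for $l\ge1$, the $\eta_l,\eta_l'$ are independent standard normal variables, and $\Psi_0(t)=\int_0^tg_0+\sigma_0\xi_0t$ is independent of them.

Let $\mu$ be the image of Lebesgue measure on $[0,1]$ under $t\mapsto(t,\Psi(t))$. Take $\Pi=(0,1)\times(-b,b)$ with $b$ a positive integer. By Lemma 3 and the Borel–Cantelli lemma for $\mu$, it suffices to prove, for each $b$, that
$$\sum_k\mathbf E\sup_{B\in\mathcal B_k}\mu(B)<\infty. \tag{7}$$
The sets $B$ are open, so $\mu(B)$ is lower semicontinuous in $\Psi\in C[0,1]$. The supremum may therefore be taken over a fixed countable subfamily.

Fix $s'\in(2,s)$, and put $p=\lceil2^{s'k}\rceil$ and $m=2p+1$. Since $p^{1/s}=o(2^k)$, for large $k$ we have
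$$\tau=\min_{l\le p}\tau_l\ge\exp(-2^{k-2}).$$
Splitting the Gaussian coefficients with $l\le p$, we can write $\Psi$, in distribution, as a sum $\Psi_1+\tau T/\sqrt2$ of independent processes, where
$$T(t)=\zeta_0+\sqrt2\sum_{l=1}^p(\zeta_l\cos2\pi lt+\zeta_l'\sin2\pi lt)$$
has independent standard normal coefficients. The covariance of $T$ is the Dirichlet kernel. So for each $a\in[0,1)$ its values at the points $t_i=(i+a)/m$, $0\le i<m$, are independent normal variables with variance $m$.

Condition on $\Psi_1$, and write $\mathbf E_1$ for the conditional expectation. Each $\Psi(t)$ has a conditional density bounded by $1/\tau$. Hence
$$\mathbf E_1\mu(B)\le\tau^{-1}\exp(-2^{k-1})\le\exp(-2^{k-2}),\qquad B\in\mathcal B_k. \tag{8}$$

Let $\mu_a$ be the empirical measure of the $m$ conditionally independent points $(t_i,\Psi(t_i))$. Then $\mu=\int_0^1\mu_a\,da$. The polynomials defining $\mathcal B_k$ lie in a vector space of dimension $\nu\le Ck^64^k$. Their positivity sets therefore cut out at most $(m+1)^\nu$ subsets of any $m$ points (Dudley (1978)). Symmetrization and Hoeffding's inequality, which need independence but not identical distributions, give
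$$\mathbf E_1\sup_B|\mu_a(B)-\mathbf E_1\mu_a(B)|\le C\Big(\frac{\nu\log m}{m}\Big)^{1/2}\le Ck^4\,2^{-k(s'/2-1)};$$
see van der Vaart and Wellner (1996, Sections 2.2, 2.3 and 2.6). Integrating over $a$ and using (8), we obtain (7), because $s'>2$. □

The next lemma is a quantitative form of the Gevrey result of Coman, Levenberg and Poletsky (2005). We include the usual proof by counting dimensions.

**Lemma 5.** *Let $G$ be of Gevrey order $s<2$. For every large integer $p$ there is a real polynomial $P$ of degree at most $N=\lceil Cp^{s/2}\rceil$, whose largest coefficient has modulus 1, such that $|P|\le e^{-p/2}$ on $\Gamma$.*

*Proof.* Take $A\ge1$ in the Gevrey bound and put $\rho=(eAp^{s-1})^{-1}$. Let $T_a$ be the Taylor polynomial of $G$ of degree $p-1$ at $a\in[0,1]$. For $j\le p$ we have $|G^{(j)}|\rho^j/j!\le Ae^{-j}$. Hence $|T_a|\le2A$ on the complex disc $|t-a|\le\rho$, and $|G-T_a|\le Ae^{-p}$ on its intersection with $[0,1]$.

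Cover $[0,1]$ by at most $Cp^{s-1}$ intervals $|t-a|\le\rho/e$. Require $P(t,T_a(t))$ to vanish to order $p$ at each centre $a$. These are at most $Cp^s$ linear conditions, so there is a nonzero solution of the stated degree, which we normalize. By Schwarz's lemma, $|P(t,T_a(t))|\le C^Ne^{-p}$ on the interval about $a$. Thus $|P|\le C^Ne^{-p}$ on $\Gamma$, and the claim follows since $N=o(p)$. □

We turn to the statistical model. By (1), uniformly over $\mathcal L$, the functions $S$ and $f$ are holomorphic and bounded in $D$. They are real at real points, and
$$S(0,v)=1-v,\qquad |\partial_vS|\ge e^{-L(1+\delta)}\quad\text{in }D. \tag{9}$$

**Lemma 6.** *Let $G$ satisfy the conditions of Theorem 1, and let $0<\gamma<\kappa(x,y)\beta/(\beta+1)$. There is a constant $C$ with the following property. If $\lambda,\tilde\lambda\in\mathcal L$, $\tilde G$ is admissible, and $d$ is the distance between the pairs (3) of the models $(\lambda,G)$ and $(\tilde\lambda,\tilde G)$, then*
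$$\sup_R|\tilde f-f|\le Cd^{\gamma}.$$

*Proof.* Since $f$ and $\tilde f$ are bounded, only small $d$ need be considered.

*Step 1.* We show that $\tilde S-S\to0$ on compact subsets of $D$ as $d\to0$, uniformly in $\lambda$, $\tilde\lambda$ and $\tilde G$.

Take a sequence of pairs of models with $d\to0$. By Montel's theorem we may assume that both hazard rates converge locally uniformly. Denote the limits by $\lambda$ and $\tilde\lambda$. It suffices to prove that $\tilde S=S$ for these limits. By (3) and (9), the censoring distribution functions of the second models converge uniformly to a continuous $\tilde G$ with $\tilde G(0)=0$, and
$$\tilde S(t,\tilde G(t))=S(t,G(t)),\qquad \tilde f(t,\tilde G(t))=f(t,G(t)),\qquad 0\le t\le1.$$
By (9) and the implicit function theorem, on a connected complex neighbourhood of the arc $\Gamma$ there is a holomorphic function $\chi$ with $\chi(t,G(t))=\tilde G(t)$ and
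$$\tilde S(t,\chi(t,v))=S(t,v). \tag{10}$$
Differentiation in $t$ gives
$$q(t,v):=\tilde f(t,\chi(t,v))-f(t,v)=(\partial_v\tilde S)(t,\chi(t,v))\,\partial_t\chi(t,v). \tag{11}$$
The function $q$ vanishes on $\Gamma$, which is not pluripolar. Applying (A) to $\log|q|$ shows that $q\equiv0$, and so $\partial_t\chi\equiv0$. Since $\chi(0,v)=v$ by (9), we get $\chi(t,v)=v$ near the origin. Hence $\tilde S=S$ there, and thus in $D$.

*Step 2.* Return to two models at a small distance $d$, and fix a small $\varepsilon>0$. By (9) and Cauchy's estimates there is a fixed $\rho>0$ with the following property: if $(t,v)\in D_\varepsilon$ and $|w-v|\le\rho$, then $(t,w)\in D_{\varepsilon/2}$ and
$$|S(t,w)-S(t,v)|\ge c|w-v|.$$
By Step 1 and Rouché's theorem, for small $d$ equation (10) has exactly one solution $\chi(t,v)$ in this disc. The function $\chi$ is holomorphic in $D_\varepsilon$. By uniqueness it is real at real points and $\chi(0,v)=v$. Relation (11) holds in $D_\varepsilon$, and $|q|\le C$ there.

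*Step 3.* By (3) and (10), the values of $\tilde S(t,\cdot)$ at the real points $\chi(t,G(t))$ and $\tilde G(t)$ differ by at most $d$. By (9), the points themselves differ by at most $Cd$. Therefore
$$q(t,G(t))=\tilde f(t,\tilde G(t))-f(t,G(t))+O(d).$$
By (3), the function $Q(t)=\int_0^tq(a,G(a))\,da$ thus satisfies $\|Q\|_\infty\le Cd$. Since $G\in C^\beta$, Cauchy's estimates bound $Q$ in $C^{\beta+1}$. The interpolation inequality for Hölder norms yields
$$\max_\Gamma|q|=\|Q'\|_\infty\le C\|Q\|_\infty^{\beta/(\beta+1)}\|Q\|_{C^{\beta+1}}^{1/(\beta+1)}\le Cd^{\beta/(\beta+1)}.$$

If $\varepsilon$ was chosen small enough, Lemma 2(i) now gives $|q|\le Cd^\gamma$ on $R$. Integrating $\partial_t\chi$ from $t=0$ and using (9) and (11), we obtain $|\chi(t,v)-v|\le Cd^\gamma$ on $R$. Finally,
$$|\tilde f(t,v)-f(t,v)|\le|q(t,v)|+C|\chi(t,v)-v|\le Cd^\gamma,\qquad(t,v)\in R. \qquad\square$$

Both lower bounds use perturbations of the constant hazard rate $\lambda_0=L/2$, for which $S_0(t,v)=(1-v)e^{-\lambda_0t}$.

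**Lemma 7.** *Let $G$ be admissible, and let $b_n$ be entire functions that are real on $\mathbb R^2$. Suppose that $b_n$ and its derivatives up to order two tend to zero uniformly on $D$, and that $b_n$ and its first derivatives are $o(n^{-1/2})$ uniformly on $\Gamma$. Then, for large $n$,*
$$S_n=S_0+t(1-v)b_n$$
*corresponds by (1) to some $\lambda_n\in\mathcal L$. The total variation distance between the laws of the sample under $(\lambda_n,G)$ and $(\lambda_0,G)$ tends to zero.*

*Proof.* Put $\lambda_n=-\partial_t\partial_vS_n/\partial_vS_n$. This function is real on the square and tends to $L/2$ uniformly on $D$, so it belongs to $\mathcal L$ for large $n$. Since $S_n(0,v)=1-v$ and $S_n(t,1)=0$, formula (1) returns $S_n$.

The law of one observation has three parts:

- the measure $-\partial_tS(t,G(t))\,dt$ on $\{\Delta=1\}$;
- the measure $-\partial_vS(t,G(t))\,dG(t)$ on $\{\Delta=0,\ Z<1\}$;
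- the mass $S(1,G(1))$ at $Z=1$.

Under $\lambda_0$ all three coefficients are bounded away from zero, because $G(1)<1$. So the likelihood ratio of one observation is uniformly $1+o(n^{-1/2})$. Its $\chi^2$ divergence is $o(1/n)$, and that of the sample tends to zero. □

By Le Cam's two-point inequality (Tsybakov (2009, Chapter 2)), the minimax quadratic risk is then at least a constant times the squared distance between the two values of the quantity being estimated.

## 5 Proofs of Theorems

**Upper bound: proof of Theorem 1.** Lemma 2(ii) gives $\kappa(x,y)>0$. We may assume $\gamma>0$, and necessarily $\gamma<1$.

Let $d_n$ be the distance between the empirical pair and the true pair (3). The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbf Ed_n^2\le C/n$ with an absolute constant. The pair of the selected model lies within $2d_n+1/n$ of the true pair. By Lemma 6 and Jensen's inequality,
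$$\mathbf E_{\lambda,G}\sup_R|\tilde f_n-f|^2\le C\,\mathbf E(2d_n+1/n)^{2\gamma}\le Cn^{-\gamma},$$
uniformly in $\lambda\in\mathcal L$. □

**Lower bound: proof of Theorem 2.** Write $z=(t_0,v_0)$ and fix $\varepsilon>0$ with $\omega(z)+4\varepsilon<\gamma$. Choose a competitor $u$ with $u(z)\ge-\omega(z)-\varepsilon$. Let $w$ equal $\max(u-\varepsilon,\varrho)$ in $D$ and $\varrho$ outside $D$. Then $w$ is psh on $\mathbb C^2$, and
$$w\le0\ \text{ on }\bar D,\qquad w\le-1\ \text{ on }\Gamma,\qquad w(z)\ge-\omega(z)-2\varepsilon .$$
By upper semicontinuity, $w<\varepsilon$ on a neighbourhood of $\bar D$, and $w<-1+\varepsilon$ on a neighbourhood of $\Gamma$.

Apply Lemma 1 at $z$ with $\varphi=\frac12(w-2\varepsilon)\log n$. It gives an entire function $h_n$ with
$$h_n(z)\ge n^{-(\omega(z)+4\varepsilon)/2}.$$
By (5) and Cauchy's estimates, $h_n$ and its derivatives up to order two are $O(n^{-\varepsilon/2})$ on $D$ and $O(n^{-(1+\varepsilon)/2})$ on $\Gamma$. Replacing $h_n(\zeta)$ by $\frac12\big(h_n(\zeta)+\overline{h_n(\bar\zeta)}\big)$ preserves these properties and makes $h_n$ real on $\mathbb R^2$.

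Lemma 7 applies to $b_n=(t-t_0)h_n$. The values of $f(z)$ under $\lambda_n$ and $\lambda_0$ differ by $t_0(1-v_0)h_n(z)$. So the minimax risk at $z$ is at least $cn^{-\omega(z)-4\varepsilon}$, which exceeds $n^{-\gamma}$ for large $n$. Taking $z\in R$ with $\omega(z)$ close to $\kappa(x,y)$ gives the bound for $r_n(x,y)$.

Finally, let $y>0$, and let a psh function $u$ on $\mathbb C^2$ equal $-\infty$ on $\Gamma$. Since $R$ has positive area, Lemma 3 shows that $u$ is finite somewhere on $R$. Lemma 2(iii) gives $\kappa(x,y)=0$. □

**Gaussian perturbations: proof of Theorem 3.** The first assertion follows from Lemma 4, since a pluripolar $\Gamma$ could be taken as $E$.

For the second, fix an admissible $G$ with the property in Lemma 4, and suppose that the assertion fails. Then there are $\varepsilon>0$, numbers $\eta_j\downarrow0$ and competitors $u_j$ for the graphs of $\eta_jG$ such that
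$$\max_{0\le t\le1}u_j(t,0)\ge-1+\varepsilon. \tag{12}$$
The functions $w_j(t,v)=\max\{u_j(t,\eta_jv),-1\}$ take values in $[-1,0]$ and equal $-1$ on $\Gamma$. They are psh on domains that exhaust $U\times\mathbb C$. By (B), a subsequence converges to a bounded psh function $w$ on $U\times\mathbb C$. A bounded subharmonic function on $\mathbb C$ is constant, so $w=w(t)$ is a subharmonic function of $t$ alone.

By (B), $w=-1$ on $\Gamma$ outside a pluripolar set. By Lemma 4, $w(t)=-1$ for almost every $t\in[0,1]$. By Wiener's criterion, a subset of full measure in a segment is not thin at any point of the segment. Hence $w=-1$ on all of $[0,1]$. The bound on maxima in (B), applied to $[0,1]\times\{0\}$, now contradicts (12). □

**Gevrey order below 2: proof of Theorem 4.** Take $P$ from Lemma 5 with $p=\lceil2\log n\rceil$. Then $N\le C(\log n)^{s/2}$ and $|P|\le1/n$ on $\Gamma$. If the constant $A_1$ is large enough, $b_n=A_1^{-N}P^2$ satisfies the conditions of Lemma 7.

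Chebyshev's bound on the growth of polynomials, applied in each variable, gives $\max|P|\ge C^{-N}$ on $[x/2,x]\times[0,y]$. Since $S_n=S_0$ at $t=0$,
$$\sup_R|\partial_t(S_n-S_0)|\ge\sup_R|S_n-S_0|\ge C^{-N}.$$
The two-point inequality proves the bound on $r_n(x,y)$.

By Theorem 1, this bound forces $\Gamma$ to be pluripolar. Let $u$ be psh on $\mathbb C^2$ with $u=-\infty$ on $\Gamma$. The psh function $u(t,v-ct)$ equals $-\infty$ on the graph of $G(t)+ct$, and its value at $(t,0)$ is $u(t,-ct)$. By Lemma 3 and Fubini's theorem, for almost every $c$ this value is finite for almost every $t\in(0,1)$. Lemma 2(iii) then gives $\kappa(x,0)=0$ for all $x$. □

**Proof of Corollary 2.** Almost surely $|\xi_l|+|\xi_l'|=O(l)$, and
$$\sum_l l^{j+1}\exp(-l^{1/s})\le C^{j+1}(j!)^s.$$
So $G$ is almost surely of Gevrey order $s$.

Let $s>2$. Theorems 1 and 3 and Corollary 1 show that the limit exists and equals $\kappa(x,0)>0$. Lemma 4, applied to the line $v=0$, gives $G(x)>0$ for all $x>0$. Hence $\kappa(x,0)<1$ by Remark 2.

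Let $s<2$. If $u$ is a competitor for $\Gamma$, then $(1+\varepsilon)u$ is a competitor for all sufficiently close graphs. So $\kappa(x,0)$ is upper semicontinuous, and hence measurable, as a function of $G$. Condition on all coefficients in (4) except $\xi_0$, which contributes the term $\xi_0t$ to $G$. Theorem 4 shows that, almost surely on the event that $G$ is admissible, $\kappa(x,0)=0$ for all $x$. By Theorem 2 and the boundedness of the risk, the limit is zero. □
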